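\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MB}{\mathcal{B}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\Sc}{\Sigma_{\cap}}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
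\DeclareMathOperator{\gr}{gr}

\begin{document}

\title{Localization for random block CMV matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study CMV matrices whose Verblunsky coefficients are i.i.d.\ $m\times m$ matrices. The distribution is arbitrary, apart from a fractional moment condition that is automatic for compact support. We prove Anderson localization (AL) and dynamical localization in expectation (EDL) away from a finite set and from the intersection of the spectra of all periodic realizations. Up to finitely many points, this intersection is the absolutely continuous spectrum. We give a necessary and sufficient condition for it to be finite. Two points of the support with an invertible difference suffice.
\end{abstract}
\maketitle

\section{Introduction}

This paper determines which distributions of i.i.d.\ matrix-valued Verblunsky coefficients, among those with a fractional moment, lead to Anderson localization and dynamical localization in expectation (Definitions \ref{def:AL} and \ref{def:EDL}) off a finite set. For each of the remaining distributions it locates the absolutely continuous spectrum and proves localization outside it, again off a finite set.

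CMV matrices \cite{CMV} are the unitary operators attached to orthogonal polynomials on the unit circle; the standard reference is \cite{Simon}. Matrix-valued measures lead in the same way to block CMV matrices \cite{DPS}. These are unitary counterparts of Schr\"odinger operators on a strip, and they are examples of the scattering zippers of \cite{MSB}.

For scalar coefficients the theory of singular distributions is well developed. After the work \cite{CKM} on the Anderson model, CMV matrices with singular distributions were studied in \cite{BDF}. Zhu \cite{Zhu}, building on \cite{JZ,GZ}, proved AL and EDL away from at most three points for every compactly supported distribution that is not a point mass. That theorem is our starting point, and it is contained in the case $m=1$ of Theorem \ref{thm:criterion} below.

With several channels, the localization theorems that we know of require the randomness to be rich enough. The Anderson model on a strip with singular potentials was treated in \cite{KLS}. Macera and Sodin \cite{MS} handle general block Jacobi operators under hypotheses that make the transfer matrices generate a Zariski dense subgroup of the symplectic group. The chiral strips of \cite{Shapiro} have regular distributions whose supports have interior points. In the unitary setting, absence of absolutely continuous spectrum \cite{BM} and dynamical localization \cite{BK} have been proved for particular scattering zippers with continuously distributed random phases. Some hypothesis is needed. Sadel and Schulz-Baldes \cite{SSB} showed that random Dirac operators with time reversal symmetry and an odd number of channels have absolutely continuous spectrum.

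We make no assumption on the group generated by the transfer matrices. The main new ingredient is the following dichotomy. For a generic spectral parameter off the unit circle, the growth of the $m$-th exterior powers of all transfer matrices is carried by a single irreducible subrepresentation. Outside a finite set, it has a limit at the circle from each side. If the two limits differ, one channel stays open in every sample and there is absolutely continuous spectrum. If they agree, no Lyapunov exponent vanishes and localization follows.

Several ideas are borrowed. The scheme of deducing both AL and EDL from one statement about pairs of sites follows \cite{Zhu}. Double resonances are excluded by the endpoint argument of \cite{MS}. Limits of minimal rank in a matrix semigroup are a classical tool of \cite{GR,GM}. Proposition \ref{prop:positive} is close in spirit to the fact that the Lyapunov vector lies in the interior of the joint spectrum \cite{BS}. In the scalar case, absolutely continuous spectrum has been related to Schur approximants in \cite{Kh} and to conductance in \cite{BJLP}.

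The sections are arranged as follows.
\begin{itemize}
\item Section \ref{sec:model} introduces the operators and states Theorems \ref{thm:main} and \ref{thm:criterion}.
\item Section \ref{sec:implies} states the key result, Theorem \ref{thm:key}, and derives AL and EDL from it.
\item Section \ref{sec:LDT} establishes the dichotomy, positivity of the Lyapunov exponent, and uniform large deviation type (LDT) estimates.
\item Section \ref{sec:key} proves Theorem \ref{thm:key}.
\item Section \ref{sec:ac} treats the absolutely continuous spectrum and the criterion.
\item Appendix \ref{app} contains the linear algebra behind Lemma \ref{lem:proximal}.
\end{itemize}

\section{Model and main results}\label{sec:model}

\subsection{Matrix Schur functions}
Fix $m\ge1$. Let $\DD$ be the unit disk, let $\NN=\{0,1,\dots\}$, and let $\BB$ be the set of complex $m\times m$ matrices of operator norm less than one. For $\alpha\in\BB$ put
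\[
\rho^L=(1-\alpha^*\alpha)^{1/2},\qquad \rho^R=(1-\alpha\alpha^*)^{1/2},
\]
so that $\alpha\rho^L=\rho^R\alpha$. The M\"obius map
\begin{equation}\label{eq:mobius}
M_\alpha(X)=(\rho^R)^{-1}(\alpha+X)(1+\alpha^*X)^{-1}\rho^L
=\alpha+\rho^RX(1+\alpha^*X)^{-1}\rho^L
\end{equation}
preserves $\BB$. For $\beta\in\BB^\NN$ and $|z|\le1$, set
\[
f^{(n)}_\beta(z)=M_{\beta_0}\bigl(zM_{\beta_1}(\cdots zM_{\beta_{n-1}}(0)\cdots)\bigr).
\]
On $\DD$ these functions converge to an analytic function $f_\beta$ with $\|f_\beta\|\le1$, the \emph{Schur function} with parameters $\beta$. Moreover,
\begin{equation}\label{eq:schur}
\|f_\beta(z)-f^{(n)}_\beta(z)\|\le2|z|^n,\qquad f_\beta(0)=\beta_0 .
\end{equation}
See \cite[Sec.~3]{DPS}.

\subsection{Block CMV matrices}\label{ss:cmv}
Given $(\alpha_k)\in\BB^\ZZ$, let the unitary matrix
\[
\Theta_k=\begin{pmatrix}\alpha_k^*&\rho_k^L\\ \rho_k^R&-\alpha_k\end{pmatrix}
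\]
act on $\ell^2(\{k,k+1\};\CC^m)$. The \emph{extended block CMV matrix} is the unitary operator
\[
\ME=\ML\MM,\qquad \ML=\bigoplus_{k\text{ even}}\Theta_k,\qquad \MM=\bigoplus_{k\text{ odd}}\Theta_k
\]
on $\ell^2(\ZZ;\CC^m)$. We write $P_x$ for the projection onto the site $x$.

Replacing $\alpha_{-1}$ by $-1$ is a finite rank change that decouples the two half-lines. The part acting on $\ell^2(\NN;\CC^m)$ is the one-sided matrix $\MC$. The matrix version of Geronimus' theorem \cite[Sec.~3]{DPS} states that, with $f=f_{(\alpha_0,\alpha_1,\dots)}$,
\begin{equation}\label{eq:geronimus}
P_0(\MC+z)(\MC-z)^{-1}P_0=(1+zf(z))(1-zf(z))^{-1},\qquad z\in\DD .
\end{equation}

\subsection{Random block CMV matrices}
Let $\mu$ be a Borel probability measure on $\BB$, and let $S$ be its support in $\BB$. Throughout the paper we assume that
\begin{equation}\label{eq:moment}
\int(1-\|\alpha\|)^{-a}\,d\mu(\alpha)<\infty\quad\text{for some }a>0 .
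\end{equation}
This holds whenever $S$ is compact. Let $\Omega=S^\ZZ$ and $\PP=\mu^\ZZ$. For $\omega\in\Omega$, let $\ME_\omega$ be the operator with coefficients $\alpha_k=\omega_k$. Define
\[
\Sc=\bigcap_{\omega\in\Omega\text{ periodic}}\sigma(\ME_\omega).
\]

\subsection{Main results}
Let $\MI\subset\partial\DD$ be compact.

\begin{definition}[AL]\label{def:AL}
$\ME_\omega$ has AL on $\MI$ if, almost surely, its spectrum in $\MI$ is pure point and every eigenvector with eigenvalue in $\MI$ decays exponentially.
\end{definition}

\begin{definition}[EDL]\label{def:EDL}
Let
\[
Q_\MI(x,y)=\sup\bigl\{\|P_x\Phi(\ME_\omega)\chi_\MI(\ME_\omega)P_y\|:\ \Phi\text{ Borel},\ |\Phi|\le1\bigr\}.
\]
$\ME_\omega$ has EDL on $\MI$ if $\EE\,Q_\MI(x,y)\le Ce^{-\delta|x-y|}$ for some $C,\delta>0$ and all $x,y\in\ZZ$.
\end{definition}

The choice $\Phi(z)=z^t$ controls the time evolution, with the supremum over $t\in\ZZ$ inside the expectation.

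\begin{thm}\label{thm:main}
Let $\mu$ satisfy \eqref{eq:moment}. There is a finite set $\MD\subset\partial\DD$, of cardinality bounded in terms of $m$ only, with the following properties.
\begin{enumerate}
\item $\ME_\omega$ has AL and EDL on every compact subset of $\partial\DD\setminus(\Sc\cup\MD)$.
\item $\Sc\setminus\MD$ is a union of connected components of $\partial\DD\setminus\MD$. Its closure is contained in $\sigma_{ac}(\ME_\omega)$ for every $\omega\in\Omega$, and equals $\sigma_{ac}(\ME_\omega)$ almost surely.
\end{enumerate}
\end{thm}

\begin{definition}
We call $\mu$ \emph{nondegenerate} if there are $\beta,\beta'\in S^\NN$ such that $\det(f_\beta-f_{\beta'})$ does not vanish identically on $\DD$.
\end{definition}

\begin{thm}\label{thm:criterion}
Let $\mu$ satisfy \eqref{eq:moment}. The following are equivalent.
\begin{enumerate}
\item $\mu$ is nondegenerate.
\item $\ME_\omega$ has AL and EDL on every compact subset of $\partial\DD\setminus\MD$.
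\item $\ME_\omega$ almost surely has pure point spectrum.
\item For at least one $\omega\in\Omega$, $\ME_\omega$ has no absolutely continuous spectrum.
\end{enumerate}
These statements hold if $\det(\alpha-\alpha')\ne0$ for some $\alpha,\alpha'\in S$. If they fail, an open arc around $-1$ is contained in $\sigma_{ac}(\ME_\omega)$ for every $\omega\in\Omega$.
\end{thm}

\begin{remark}
For $m=1$, nondegeneracy means that $\mu$ is not a point mass. In that case $\MD$ has at most three points (Remark \ref{rem:three}).
\end{remark}

\begin{remark}
A single random entry can suffice. Let $m=2$, and let $\alpha,\alpha'\in S$ differ only in the $(1,1)$ entry, by $\varepsilon\ne0$. Suppose that neither $\alpha\alpha^*$ nor $\alpha^*\alpha$ is diagonal. Fix $\beta'$ with $\beta'_0=\alpha'$, and take $\beta_0=\alpha$. By \eqref{eq:mobius}, $f_\beta=\alpha+z\rho^R\beta_1\rho^L+O(z^2)$. The choices $\beta_1=\alpha$ and $\beta_1=\alpha'$ give coefficients of $z$ in $\det(f_\beta-f_{\beta'})$ that differ by $\varepsilon^2\rho^R_{21}\rho^L_{12}\neq0$. So $\mu$ is nondegenerate.
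\end{remark}

\begin{remark}
Degeneracy does not require a deterministic channel. If $S$ consists of antisymmetric matrices, then every $f_\beta$ is antisymmetric by \eqref{eq:mobius}. For odd $m$, every such $\mu$ is therefore degenerate. This is the analogue of the phenomenon in \cite{SSB}.
\end{remark}

\begin{remark}
We make no claim about EDL on sets that meet $\MD$, or about the singular spectrum inside $\Sc$. The latter can be present: take the direct sum of a free channel and a random one.
\end{remark}

\section{Theorem \ref{thm:key} implies AL and EDL}\label{sec:implies}

We first rewrite the eigenvalue equation with transfer matrices. We then state the key theorem and deduce Theorem \ref{thm:main}(1).

\subsection{Transfer matrices}
Let $V=\CC^m\oplus\CC^m$ and $J=\operatorname{diag}(1,-1)$, and put $[v,w]=\langle v,Jw\rangle$. The terms positive, negative and isotropic for subspaces, and the symbol $\perp$, refer to this form. Its isometry group is $U(m,m)$. For $\zeta\ne0$ set
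\[
H(\alpha)=\begin{pmatrix}(\rho^L)^{-1}&(\rho^L)^{-1}\alpha^*\\(\rho^R)^{-1}\alpha&(\rho^R)^{-1}\end{pmatrix},\qquad
A(\alpha,\zeta)=\begin{pmatrix}\zeta&0\\0&\zeta^{-1}\end{pmatrix}H(\alpha).
\]
The singular value decomposition of $\alpha$ reduces $H=H(\alpha)$ to $2\times2$ blocks and gives
\begin{equation}\label{eq:H}
H>0,\qquad \det H=1,\qquad JHJ=H^{-1},\qquad \|H^{\pm1}\|^2=\frac{1+\|\alpha\|}{1-\|\alpha\|}.
\end{equation}
Hence $\det A=1$ and
\begin{equation}\label{eq:Junitary}
A(\alpha,1/\bar\zeta)^*JA(\alpha,\zeta)=J .
\end{equation}
In particular $A\in U(m,m)$ when $|\zeta|=1$. We always write $z=\zeta^2$. The choice of square root only affects the sign of $A$.

\begin{lemma}\label{lem:transfer}
Let $|\zeta|=1$. There is a linear bijection between formal solutions of $\ME\psi=z\psi$ and sequences in $V$ with $v_{k+1}=A(\alpha_k,\zeta)v_k$. It satisfies
\[
|\psi(k)|\le|v_k|\le2\sum_{|j-k|\le1}|\psi(j)| .
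\]
\end{lemma}

\begin{proof}
Put $\phi=\zeta^{-1}\MM\psi$. The equation becomes $\ML\phi=\zeta\psi$. Let $(a_k,b_k)$ be $(\psi(k),\phi(k))$ for odd $k$, and $(\phi(k),\psi(k))$ for even $k$. The two relations between $\phi$ and $\psi$ then say that for all $k$
\[
\alpha_k^*a_k+\rho_k^Lb_{k+1}=\zeta b_k,\qquad \rho_k^Ra_k-\alpha_kb_{k+1}=\zeta a_{k+1}.
\]
Solving for $a_{k+1}$ and $b_{k+1}$ shows that this system is equivalent to the stated recursion for $v_k=(-\zeta b_k,a_k)$. The bounds follow from the definition of $\phi$.
\end{proof}

Write $T_{[k,l)}=A(\alpha_{l-1},\zeta)\cdots A(\alpha_k,\zeta)$ and $T_n=T_{[0,n)}$. If $\omega$ has period $n$ and $|\zeta|=1$, Floquet theory gives
\begin{equation}\label{eq:floquet}
z\in\sigma(\ME_\omega)\iff T_n\text{ has an eigenvalue of modulus one.}
\end{equation}
For an $m\times m$ matrix $X$ let $\gr(X)=\{(u,Xu):u\in\CC^m\}$. Since $H(\alpha)\gr(X)=\gr(M_\alpha(X))$, we have for $X\in\BB$
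\begin{equation}\label{eq:graph}
\begin{aligned}
A(\alpha,\zeta)\gr(X)&=\gr\bigl(z^{-1}M_\alpha(X)\bigr),\\
A(\alpha,\zeta)^{-1}\gr(-X)&=\gr\bigl(-M_\alpha(zX)\bigr)\qquad(|z|\le1).
\end{aligned}
\end{equation}

\subsection{Lyapunov exponents}
Every $g\in U(m,m)$ has a Cartan decomposition
\begin{equation}\label{eq:cartan}
g=k\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}k',\qquad t=\operatorname{diag}(t_1,\dots,t_m),
\end{equation}
with $k,k'\in U(m)\times U(m)$ and $t_1\ge\dots\ge t_m\ge0$. Its singular values $s_1(g)\ge\dots\ge s_{2m}(g)$ are the numbers $e^{\pm t_j}$. In particular
\begin{equation}\label{eq:sm}
s_m(g)=\frac{\|\wedge^mg\|}{\|\wedge^{m-1}g\|}\ge1,\qquad \|\wedge^{m+1}g\|=\|\wedge^{m-1}g\| .
\end{equation}
For $|z|=1$, subadditivity and \eqref{eq:moment} allow us to define
\[
L_j(z)=\lim_{n}\frac1n\EE\log\|\wedge^jT_n\|=\inf_n\frac1n\EE\log\|\wedge^jT_n\|.
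\]
The smallest nonnegative Lyapunov exponent is $\gamma(z)=L_m(z)-L_{m-1}(z)$.

\subsection{Regularity and the key statement}

\begin{definition}[Regularity]
Let $|z|=1$, $c>0$ and $n\ge1$. A site $x$ is \emph{$(c,n,z)$-regular} if
\[
|T_{[x,x+n)}v|^2+|T_{[x-n,x)}^{-1}v|^2>e^{2cn}|v|^2\quad\text{for all }v\ne0 .
\]
Otherwise it is \emph{$(c,n,z)$-singular}.
\end{definition}

The set $\MD$ is defined in Subsection \ref{ss:good}.

\begin{thm}\label{thm:key}
Let $\mu$ satisfy \eqref{eq:moment} and let $z_0\in\partial\DD\setminus(\Sc\cup\MD)$. Then $\gamma(z_0)>0$. For each $0<c<\gamma(z_0)$ there are a closed arc $\MI$ with $z_0$ in its interior and $C,\delta>0$ such that
\[
\PP\bigl(\text{for some }z\in\MI,\text{ both $x$ and $y$ are $(c,n,z)$-singular}\bigr)\le Ce^{-\delta n}
\]
whenever $n\geq1$ and $|x-y|\ge2n$.
\end{thm}

\subsection{Proof of AL and EDL}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
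We first show that if $x$ is $(c,n,z)$-regular for every $z$ in a Borel set $B$, then
\begin{equation}\label{eq:proj}
\|P_x\chi_B(\ME)\|\le12m\,e^{-cn}.
\end{equation}
Let $\varphi$ be a unit vector with spectral measure $\sigma_\varphi$. The $\CC^m$-valued measure $B'\mapsto(\chi_{B'}(\ME)\varphi)(k)$ has a density $\psi_z(k)$ with respect to $\sigma_\varphi$. Each of its components has total variation at most one, so $\int|\psi_z(k)|\,d\sigma_\varphi\le m$. Since $\ME$ is banded, $\ME\psi_z=z\psi_z$ for $\sigma_\varphi$-a.e.\ $z$. For such $z\in B$, regularity and Lemma \ref{lem:transfer} give
\[
|\psi_z(x)|\le e^{-cn}(|v_{x-n}|+|v_{x+n}|)\le2e^{-cn}\sum_{\pm}\sum_{|j|\le1}|\psi_z(x\pm n+j)| .
\]
Integration over $B$ proves \eqref{eq:proj}.

By compactness, it suffices to prove EDL on an arc $\MI$ supplied by Theorem \ref{thm:key}. Let $|x-y|\ge2$ and $n=\lfloor|x-y|/2\rfloor$. Outside an event of probability at most $Ce^{-\delta n}$, the arc $\MI$ is a disjoint union of Borel sets $B_x$ and $B_y$ on which $x$ and $y$, respectively, are regular. Then
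\[
Q_\MI(x,y)\le\|P_x\chi_{B_x}(\ME)\|+\|\chi_{B_y}(\ME)P_y\|\le24m\,e^{-cn}.
\]
As $Q_\MI\le1$ always, EDL follows.

EDL implies that for some $\delta'>0$, almost surely, $\sum_ye^{\delta'|y|}Q_\MI(y,x)<\infty$ for all $x$. Fix such an $\omega$ and let $\varphi$ be supported at one site. The orbit $\{\ME^t\chi_\MI(\ME)\varphi:t\in\ZZ\}$ is then precompact. By the RAGE theorem, $\chi_\MI(\ME)\varphi$ lies in the point subspace. So the spectrum in $\MI$ is pure point. The eigenspace of any $z\in\MI$ is finite dimensional by Lemma \ref{lem:transfer}. It is therefore spanned by finitely many of the vectors $\chi_{\{z\}}(\ME)\varphi$, and these decay exponentially.
\end{proof}

\section{Positivity of the Lyapunov exponent and uniform LDT estimates}\label{sec:LDT}

The first three subsections are deterministic and depend only on $S$. Probability returns in Subsection \ref{ss:positivity}.

\subsection{Words and the exceptional set}\label{ss:good}
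A \emph{word} is a matrix Laurent polynomial
\[
g(\zeta)=A(\alpha_n,\zeta)\cdots A(\alpha_1,\zeta),\qquad n\ge1,\quad\alpha_1,\dots,\alpha_n\in S .
\]
Put $\Lambda=\wedge^mV$, $r=\dim\Lambda$ and $N=r!$, and abbreviate $\hat g=\wedge^mg$. A \emph{Pl\"ucker vector} of an $m$-dimensional subspace of $V$ is the wedge product of one of its bases. We identify $\wedge^{2m}V$ with $\CC$. Two such subspaces are transversal exactly when the wedge product of their Pl\"ucker vectors is nonzero.

Let $\MA(\zeta)\subset\End(\Lambda)$ be the span of all $\hat g(\zeta)$, with $g$ a word. Let $\MB(\zeta)\subset\MA(\zeta)$ be the algebra generated by all $\hat g(\zeta)^N$. By the Cayley--Hamilton theorem, the algebra $\MA(\zeta)$ contains the identity and every $\hat g(\zeta)^{-1}$. Recall that a matrix algebra in characteristic zero is semisimple if and only if the form $\tr(XY)$ is nondegenerate on it.

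Call $\zeta\ne0$ \emph{good} if $\dim\MA(\zeta)$ and $\dim\MB(\zeta)$ take their maximal values and $\MA(\zeta)$ is semisimple. Define
\[
\MD=\{\zeta^2:\ |\zeta|=1,\ \zeta\text{ is not good}\}.
\]

\begin{lemma}\label{lem:good}
The number of points $\zeta\neq0$ that are not good is finite and bounded in terms of $m$.
\end{lemma}

\begin{proof}
Define $\MA_K$ and $\MB_K$ in the same way over the field $K=\CC(\zeta)$. Their dimensions are the maximal values of $\dim\MA(\zeta)$ and $\dim\MB(\zeta)$.

We claim that $\MA_K$ is semisimple. The map $X^\dagger(\zeta)=\hat JX(1/\bar\zeta)^*\hat J$ is a semilinear anti-automorphism, and $\hat g^\dagger=\hat g^{-1}$ by \eqref{eq:Junitary}. So it preserves $\MA_K$ and the radical of $\MA_K$. Suppose the radical is nonzero. Its last nonzero power is then a $\dagger$-invariant ideal with square zero. Take $X\ne0$ in this ideal. After multiplying by a power of $\zeta-i$, we may assume that $X(i)$ is finite and nonzero. For $\alpha\in S$ we have $X^\dagger\hat A(\alpha,\cdot)X=0$. Since $A(\alpha,i)=iJH(\alpha)$, evaluation at $\zeta=i$ gives
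\[
X(i)^*\hat H(\alpha)X(i)=0 .
\]
This contradicts $\hat H(\alpha)>0$ and proves the claim.

Choose a basis $\hat g_1,\dots,\hat g_d$ of $\MA_K$ coming from words. By the claim, the Laurent polynomial $\det(\tr\hat g_j\hat g_k)$ is nonzero. Choose also a basis of $\MB_K$ made of products of $N$-th powers, and a nonzero maximal minor of this family. Every $\zeta$ at which neither Laurent polynomial vanishes is good.

It remains to bound the degrees. The span of the words of length at most $l$ grows strictly with $l$ until it stabilizes. So words of length at most $r^2$ span $\MA_K$. Next, $\hat g^N$ is a linear function of $\hat g^{\otimes N}$, so the $N$-th powers of words of length at most $r^{2N}$ span all $N$-th powers. Products of at most $r^2$ of these span $\MB_K$. Hence both degrees can be bounded in terms of $m$.
\end{proof}

\begin{remark}\label{rem:three}
Let $m=1$ and let $\mu$ not be a point mass. The hypotheses of F\"urstenberg's theorem then fail for at most three values of $z$; see \cite[Sec.~4.3]{Zhu}, applied to two points of $S$. At all other points of the circle the words are Zariski dense in $SL(2,\CC)$, so $\MA=\MB=\End(\CC^2)$. Thus $\MD$ has at most three points.
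\end{remark}

\subsection{The dominant subrepresentation}
Let $0<|\zeta|\ne1$. If $H(\alpha)v=(w_1,w_2)$, then
\begin{equation}\label{eq:stein}
[Av,Av]-[v,v]=(|\zeta|^2-1)|w_1|^2+(1-|\zeta|^{-2})|w_2|^2 .
\end{equation}
So a word $g$ strictly increases $[v,v]$ for $v\neq0$ if $|\zeta|>1$, and strictly decreases it if $|\zeta|<1$. In particular it has no eigenvalue of modulus one.

Let $E^u_g$ and $E^s_g$ be the unstable and stable subspaces of $g$. We have $g^{-n}v\to0$ on the first and $g^nv\to0$ on the second. Therefore $E_g^u$ is positive and $E_g^s$ is negative if $|\zeta|>1$. The signs are reversed if $|\zeta|<1$. Both spaces thus have dimension $m$. Applying \eqref{eq:Junitary} to $g^{-n}$ and letting $n\to\infty$ gives
\begin{equation}\label{eq:reflect}
E_g^u(1/\bar\zeta)=E_g^u(\zeta)^\perp .
\end{equation}

Call a linear map \emph{proximal} if it has exactly one eigenvalue of maximal modulus, and this eigenvalue is algebraically simple. Let $\xi_g$ and $\eta_g$ be Pl\"ucker vectors of $E^u_g$ and $E^s_g$. Then $\hat g$ is proximal. Its dominant eigenvalue $\lambda_g$ has the spectral projection
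\begin{equation}\label{eq:pi}
\pi_g=\lim_n\lambda_g^{-n}\hat g^n,\qquad \pi_g\theta=\frac{\theta\wedge\eta_g}{\xi_g\wedge\eta_g}\,\xi_g .
\end{equation}

\begin{lemma}\label{lem:dominant}
Let $\zeta$ be good and $|\zeta|\ne1$. There is a minimal central idempotent $e(\zeta)$ of $\MA(\zeta)$ such that $e\pi_g=\pi_g$ for all words $g$. Its range $U(\zeta)$ is spanned by the vectors $\xi_g$, and $e\End(\Lambda)e\subset\MB(\zeta)$.
\end{lemma}

\begin{proof}
Taking the limit in \eqref{eq:pi} along multiples of $N$ shows that $\pi_g\in\MB$. Since $\pi_g$ has rank one, it lies in a single simple ideal $e\MA$, and this ideal is all of $e\End(\Lambda)e$. Subspaces of opposite signs are transversal, so $\pi_g\pi_h\ne0$ for any two words. Hence $e$ does not depend on $g$.

By \eqref{eq:stein}, $hE_g^u$ has the same sign as $E_g^u$. So the rank one maps $\hat h\pi_g$ and $\pi_g\hat h$ have the same nonzero trace $c$. By \eqref{eq:pi} and continuity of simple spectral projections,
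\[
\pi_{hg^n}\to c^{-1}\hat h\pi_g,\qquad \pi_{g^nh}\to c^{-1}\pi_g\hat h .
\]
Thus the span of all $\pi_g$ is a nonzero two-sided ideal of $\MA$ contained in $e\MA$. It must equal $e\MA=e\End(\Lambda)e$. This gives the two remaining assertions.
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $\zeta_0\in\partial\DD$ be good. On a small disk $O$ centered at $\zeta_0$, the minimal central idempotents of $\MA(\zeta)$ form holomorphic families. Among them are families $e^+$ and $e^-$, possibly equal, that agree with $e(\zeta)$ on
\[
O^+=O\cap\{|\zeta|>1\}\quad\text{and}\quad O^-=O\cap\{|\zeta|<1\}
\]
respectively. Put $U^\pm=\ran e^\pm$. There is $C$ such that for $\zeta\in O\cap\partial\DD$:
\begin{enumerate}
\item the restriction of $\MB(\zeta)$ to $U^\pm(\zeta)$ is all of $\End(U^\pm(\zeta))$;
\item $\|\hat g(\zeta)\|\le C\|\hat g(\zeta)|_{U^\pm(\zeta)}\|$ for every word $g$.
\end{enumerate}
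\end{lemma}

\begin{proof}
Take $O$ to consist of good points, and so small that some words give a basis $\hat g_1,\dots,\hat g_d$ of $\MA(\zeta)$ throughout $O$. The dual basis $\hat g^1,\dots,\hat g^d$ for the trace form is holomorphic. The map $X\mapsto\sum_j\hat g_jX\hat g^j$ does not depend on the basis. Computing it with matrix units shows that it maps $\MA(\zeta)$ onto its center. So every central element of $\MA(\zeta_0)$ extends to a holomorphic family of central elements.

Suppose $\MA(\zeta_0)$ has $l$ simple ideals. Extend a central element that takes $l$ distinct values on them. Near $\zeta_0$, its Riesz projections are $l$ nonzero, mutually orthogonal, holomorphic central idempotents. The center is the kernel of a linear map depending continuously on $\zeta$, so its dimension near $\zeta_0$ is at most $l$. After shrinking $O$, these idempotents are therefore exactly the minimal ones. For a fixed word, $\pi_g$ is continuous on each of the connected sets $O^\pm$. Hence $e(\zeta)$ follows one family on each of them.

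The space $\MB(\zeta)$ has constant dimension on $O$ and varies continuously. So the inclusion $e^\pm\End(\Lambda)e^\pm\subset\MB(\zeta)$ passes from $O^\pm$ to $O\cap\partial\DD$. This proves (1).

On $O^\pm$, the spectral radius of $\hat g$ equals that of $\hat g|_{U^\pm}$, for every word $g$. By continuity the same holds on $O\cap\partial\DD$. Apply this to the words $gg_j$. Since the trace form is nondegenerate, on a slightly smaller disk we obtain
\[
\|\hat g\|\le C'\max_j|\tr\hat g\hat g_j|\le C'r\max_j\|\hat g\hat g_j|_{U^\pm}\|\le C\|\hat g|_{U^\pm}\| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:proximal}
If $\zeta_0\in\partial\DD$ is good, then $\hat g(\zeta_0)|_{U^+(\zeta_0)}$ is proximal for some word $g$.
\end{lemma}

The proof is in Appendix \ref{app}.

\subsection{Conducting and insulating points}
Call a good point $\zeta_0\in\partial\DD$ \emph{insulating} if $U^+(\zeta_0)=U^-(\zeta_0)$. Otherwise $U^+(\zeta_0)\cap U^-(\zeta_0)=0$, and we call it \emph{conducting}. By Lemma \ref{lem:boundary}, the type is locally constant.

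\begin{prop}\label{prop:dichotomy}
Let $\zeta_0\in\partial\DD$ be good and let $z_0=\zeta_0^2$.
\begin{enumerate}
\item If $\zeta_0$ is conducting, then $s_m(g(\zeta))$ is bounded uniformly over all words $g$ and all $\zeta\in\partial\DD$ near $\zeta_0$. In this case $z_0\in\Sc$.
\item If $\zeta_0$ is insulating, then some word $g(\zeta_0)$ has $m$ eigenvalues of modulus greater than one. In this case $z_0\notin\Sc$.
\end{enumerate}
\end{prop}

\begin{proof}
The eigenvalues of $g\in U(m,m)$ are symmetric under $\lambda\mapsto1/\bar\lambda$. So $g$ has none of modulus one exactly when it has $m$ of modulus greater than one, and then $s_m(g^n)\to\infty$. By \eqref{eq:floquet}, the assertions about $\Sc$ follow from the other ones.

(1) By Lemma \ref{lem:boundary}(2) there are unit vectors $\theta^\pm\in U^\pm$ with $|\hat g\theta^\pm|\ge\|\hat g\|/C$. Their images lie in $U^+$ and $U^-$, and the angle between these spaces is bounded below near $\zeta_0$. So the product of the two largest singular values of $\hat g$ is at least $c\|\hat g\|^2$, with $c>0$ uniform. This product equals $\|\hat g\|^2s_m(g)^{-2}$. Hence $s_m(g)^2\le1/c$.

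(2) Here $U^+=U^-$ on $O$. Let $g$ be the word of Lemma \ref{lem:proximal}. For $\zeta$ near $\zeta_0$, the map $\hat g|_{U^+(\zeta)}$ remains proximal, and its dominant eigenline is holomorphic in $\zeta$. On both sides of the circle $U^+(\zeta)$ contains $\xi_g$, so there this eigenline is $\CC\xi_g$. Thus $E_g^u(\zeta)$ extends across the circle as a holomorphic family of $g$-invariant subspaces.

The spectral radius of a holomorphic matrix function is continuous and subharmonic \cite{Ves}. For the restriction of $g(\zeta)^{-1}$ to this family, it is less than one off the unit circle. The mean value inequality on a small circle around $\zeta_0$ shows that it is less than one at $\zeta_0$ too.
\end{proof}

\subsection{Positivity of the Lyapunov exponent}\label{ss:positivity}
Fix an insulating point $\zeta_0$ and let $U=U^\pm(\zeta_0)$. In this subsection all words are evaluated at $\zeta_0$, and $g_U$ denotes $\hat g|_U$.

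A semigroup acting on $U$ is \emph{strongly irreducible} if it preserves no finite union of proper nonzero subspaces. We use Guivarc'h's regularity theorem, applied to the dual action. See \cite[Theorem~14.1]{BQ}, and \cite[Part~A, Ch.~VI]{BL} for the real case.

\begin{quote}
Let $B$ be a random element of $GL(U)$ such that $\|B\|$ and $\|B^{-1}\|$ have a finite moment of some positive order. Suppose the semigroup generated by its support is strongly irreducible and contains a proximal element. Let $\nu$ be the stationary probability measure for $\ell\mapsto\ell\circ B$ on the projective space of $U^*$, whose points we represent by unit functionals. Then for some $b>0$
\[
\sup_{|\theta|=1}\int|\ell(\theta)|^{-b}\,d\nu(\ell)<\infty .
\]
\end{quote}

\begin{lemma}\label{lem:loss}
There is $C$ such that for all $n\geq0$ and all unit vectors $\theta\in U$,
\[
\EE\log|\hat T_n\theta|\ge\EE\log\|\hat T_n\|-C .
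\]
\end{lemma}

\begin{proof}
We first check strong irreducibility. Let $\Gamma$ be the group generated by the maps $g_U$. It is irreducible by Lemma \ref{lem:boundary}(1). If the words preserve a finite union of proper nonzero subspaces, then some normal subgroup $\Gamma_0$ of finite index is reducible. By Clifford's theorem, $U$ is the direct sum of its $\Gamma_0$-isotypic components, and $\Gamma$ permutes them. There are at most $r$ components, so every $g_U^N$ preserves each of them. By Lemma \ref{lem:boundary}(1) there is only one. A power of the proximal element of Lemma \ref{lem:proximal} lies in $\Gamma_0$ and has a simple eigenvalue, so this component has multiplicity one. Thus $\Gamma_0$ is irreducible, a contradiction.

By \eqref{eq:moment} and \eqref{eq:H}, the quoted theorem applies. Hence $\int\log|\ell(\theta)|\,d\nu\ge-C_0$ for all unit $\theta\in U$. Let $X=(T_n)_U$, and let $\ell$ have law $\nu$ and be independent of $X$. Testing $\ell\circ X$ on a unit vector at which $X$ attains its norm gives
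\[
\EE\log\|\ell\circ X\|\ge\EE\log\|X\|-C_0 .
\]
The normalized functional $\ell'=\ell\circ X/\|\ell\circ X\|$ again has law $\nu$, and $|X\theta|\ge\|\ell\circ X\|\,|\ell'(\theta)|$. So $\EE\log|X\theta|\ge\EE\log\|X\|-2C_0$. Lemma \ref{lem:boundary}(2) completes the proof.
\end{proof}

\begin{prop}\label{prop:positive}
If $\zeta_0$ is insulating, then $\gamma(z_0)>0$.
\end{prop}

\begin{proof}
Put $\kappa(g)=\log s_m(g)\ge0$ and $a_n=\EE\kappa(T_n)$, so that $a_n/n\to\gamma(z_0)$. Let $h$ be a word. Choose a unit vector at which $h_U$ attains its norm, and let $\theta$ be its normalized image. Then $\|\hat T_n\hat h\|\ge|\hat T_n\theta|\,\|h_U\|$. Combine this with Lemma \ref{lem:loss}, Lemma \ref{lem:boundary}(2), \eqref{eq:sm} and submultiplicativity of $\|\wedge^{m-1}\cdot\|$. We get
\begin{equation}\label{eq:super}
\EE\kappa(T_nh)\ge a_n+\kappa(h)-C_1\qquad(n\ge0),
\end{equation}
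with $C_1\geq0$ independent of $n$ and $h$. In particular $a_{n+k}\ge a_n+a_k-C_1$. So $\gamma(z_0)\ge(a_n-C_1)/n$ for all $n\geq1$, and it is enough to find one $n$ with $a_n>C_1$.

Let $M=2C_1+1$ and $\tau=\min\{n\ge1:\kappa(T_n)>M\}$. We show that $\tau<\infty$ almost surely. Choose words $h_1,\dots,h_d$ whose restrictions span $\End(U)$. By compactness, there is $c>0$ with
\[
\max_j\|X(h_j)_UY\|\ge c\|X\|\,\|Y\|\quad\text{for all }X,Y\in\End(U).
\]
As above, it follows that $\max_j\kappa(wh_jh)\ge\kappa(w)+\kappa(h)-C_2$ for all words $w$ and $h$. By Proposition \ref{prop:dichotomy}(2), we may fix $w$ with $\kappa(w)\ge M+C_2+1$. Then for every word $h$ there is $j$ with $\kappa(wh_jh)\ge M+1$.

Let $l_j$ be the length of $wh_j$. Its letters lie in the support of $\mu$, so the event
\[
\|T_{l_j}(wh_j)^{-1}-1\|\le\tfrac12
\]
has probability $p_j>0$. On this event $\kappa(T_{l_j}h)\ge\kappa(wh_jh)-\log2$ for every $h$. Thus, whatever the past, $\kappa$ exceeds $M$ within the next $\max_jl_j$ steps with conditional probability at least $\min_jp_j$. This proves that $\tau<\infty$ almost surely.

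Finally, condition on the coefficients up to time $\tau$ and apply \eqref{eq:super} with $h=T_\tau$. Since $\kappa\ge0$, we obtain $a_n\ge(M-C_1)\PP(\tau\le n)$. The right side tends to $C_1+1$.
\end{proof}

\subsection{Uniform large deviation type estimates}

\begin{lemma}\label{lem:LDT}
Let $\zeta_0$ be insulating, let $L_j=L_j(z_0)$, and let $\varepsilon>0$. There are $C,\delta>0$ such that for all $n$ and all $\zeta\in\partial\DD$ in a neighborhood of $\zeta_0$,
\begin{align*}
\PP\bigl(\log\|\wedge^jT_n\|\ge n(L_j+\varepsilon)\bigr)&\le Ce^{-\delta n}\qquad(j=m-1,m),\\
\PP\bigl(\log\|\wedge^mT_n\|\le n(L_m-\varepsilon)\bigr)&\le Ce^{-\delta n}.
\end{align*}
\end{lemma}

\begin{proof}
By the definition of $L_j$ and Lemma \ref{lem:loss}, there is $k$ such that at $\zeta=\zeta_0$
\[
\EE\log\|\wedge^jT_k\|<k(L_j+\tfrac\varepsilon2),\qquad
\min_{\theta\in U^+(\zeta),\,|\theta|=1}\EE\log|\hat T_k\theta|>k(L_m-\tfrac\varepsilon2).
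\]
For $|\zeta|=1$, all these logarithms are bounded in absolute value by
\[
Z=m\sum_{0\le l<k}\log\|H(\alpha_l)\|,
\]
which has an exponential moment by \eqref{eq:moment}. By dominated convergence and continuity of $U^+$, both inequalities persist for $\zeta\in\partial\DD$ near $\zeta_0$.

Let $B_l=T_{[lk,(l+1)k)}$. Fix a unit vector $\theta_0\in U^+(\zeta)$, and put $\theta_{l+1}=\hat B_l\theta_l/|\hat B_l\theta_l|\in U^+(\zeta)$. For the upper and the lower estimate, respectively, define
\[
Y_l=\log\|\wedge^jB_l\|-k(L_j+\tfrac{3\varepsilon}4),\qquad
Y_l=k(L_m-\tfrac{3\varepsilon}4)-\log|\hat B_l\theta_l| .
\]
Given the earlier blocks, $Y_l$ has mean at most $-k\varepsilon/4$. Also, $|Y_l|$ is bounded by a constant plus a copy of $Z$ independent of those blocks. The inequality $e^u\le1+u+u^2e^{|u|}$ therefore gives $b>0$, independent of $l$ and $\zeta$, such that the conditional expectation of $e^{bY_l}$ is at most one. For $b$ small, the last incomplete block contributes a bounded factor. Hence
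\[
\EE\|\wedge^jT_n\|^b\le Ce^{bn(L_j+3\varepsilon/4)},\qquad
\EE|\hat T_n\theta_0|^{-b}\le Ce^{-bn(L_m-3\varepsilon/4)} .
\]
Markov's inequality gives the lemma with $\delta=b\varepsilon/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:key}}\label{sec:key}

Lemma \ref{lem:LDT} controls only norms, and it says nothing about individual matrix entries. This is enough, because a singular site forces a drop in the norm of the $m$-th exterior power across it. We use this observation at a fixed $z$, and then pass to all $z$ by independence.

\subsection{One site at a fixed spectral parameter}

\begin{lemma}\label{lem:wedge}
For $B,B'\in GL(V)$ and a unit vector $v\in V$,
\[
\|\wedge^m(BB')\|\le|Bv|\,\|\wedge^{m-1}B\|\,\|\wedge^mB'\|+|B'^{-1}v|\,\|\wedge^mB\|\,\|\wedge^{m+1}B'\| .
\]
\end{lemma}

\begin{proof}
Let $\iota_v$ be the adjoint of exterior multiplication by $v$; it has norm at most one. For a unit vector $\theta\in\Lambda$ put $\theta'=\hat B'\theta$. Then
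\[
\theta'=v\wedge\iota_v\theta'+\iota_v(v\wedge\theta').
\]
The image of the first term under $\hat B$ has norm at most $|Bv|\,\|\wedge^{m-1}B\|\,|\theta'|$. For the second term, use $v\wedge\theta'=(\wedge^{m+1}B')(B'^{-1}v\wedge\theta)$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $\zeta_0$ be insulating and $0<c<\gamma(z_0)$. There are a closed arc $\MI\neq\partial\DD$ with $z_0$ in its interior and $C,\delta>0$ such that
\[
\PP\bigl(x\text{ is $(c,n,z)$-singular}\bigr)\le Ce^{-\delta n}\quad\text{for all $x$, $n$ and all }z\in\MI .
\]
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $\gamma(z_0)-4\varepsilon>c$. Let $B=T_{[x,x+n)}$ and $B'=T_{[x-n,x)}$. Apply the upper estimates of Lemma \ref{lem:LDT} to $B$ and $B'$, and the lower estimate to $BB'$. Outside an event of exponentially small probability, Lemma \ref{lem:wedge} and \eqref{eq:sm} give, for every unit vector $v$,
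\[
e^{2n(L_m-\varepsilon)}\le\bigl(|Bv|+|B'^{-1}v|\bigr)\,e^{n(L_m+L_{m-1}+2\varepsilon)} .
\]
So $|Bv|+|B'^{-1}v|\ge e^{n(\gamma(z_0)-4\varepsilon)}$, and $x$ is regular if $n$ is large. Small $n$ are absorbed in $C$.
\end{proof}

\subsection{Two sites}

\begin{proof}[Proof of Theorem \ref{thm:key}]
By Proposition \ref{prop:dichotomy}, a square root $\zeta_0$ of $z_0$ is insulating. So $\gamma(z_0)>0$ by Proposition \ref{prop:positive}. Let $\MI$ be the arc of Lemma \ref{lem:fixed}.

Let $Z_x$ be the closed set of $z\in\partial\DD$ for which $x$ is $(c,n,z)$-singular. With $B$ and $B'$ as in the previous proof, $z\in Z_x$ means that the least eigenvalue of
\[
G(z)=B^*B+(B'^{-1})^*B'^{-1}
\]
is at most $e^{2cn}$. On the circle, $\det(G(z)-e^{2cn})$ is a Laurent polynomial in $z$ of degree at most $2mn$. If it vanishes identically, then $Z_x=\partial\DD$. Otherwise every boundary point of $Z_x$ in $\partial\DD$ is one of its zeros. In both cases $\partial Z_x$ has at most $4mn$ points.

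We now argue as in \cite[Sec.~2.3]{MS}. Suppose $Z_x\cap Z_y\cap\MI$ is nonempty. Its first point along $\MI$ is the initial point of $\MI$, or lies in $\partial Z_x\cap Z_y$, or lies in $Z_x\cap\partial Z_y$. Since $|x-y|\ge2n$, the sets $Z_x$ and $Z_y$ depend on disjoint sets of coefficients. Condition on one of them, and apply Lemma \ref{lem:fixed} to the other at each boundary point in $\MI$. The probability in question is at most $(8mn+1)Ce^{-\delta n}$. Decreasing $\delta$ absorbs the prefactor.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(2) and Theorem \ref{thm:criterion}}\label{sec:ac}

\subsection{Absolutely continuous spectrum}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
By Proposition \ref{prop:dichotomy}, $\Sc\setminus\MD$ consists of the squares of the conducting points. The type is locally constant, so this set is a union of components of $\partial\DD\setminus\MD$.

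Fix any $\omega\in\Omega$. Let $f$ and $f^{(n)}$ be the Schur function and the approximants with parameters $(\omega_0,\omega_1,\dots)$. For $|z|=1$, \eqref{eq:graph} gives
\[
T_n^{-1}\gr(0)=\gr(-f^{(n)}(z)).
\]
By \eqref{eq:cartan}, the singular values of $f^{(n)}(z)$ are $\tanh\log s_j(T_n)$, $1\le j\le m$. By Proposition \ref{prop:dichotomy}(1), each point of $\Sc\setminus\MD$ therefore lies in an open arc on which
\[
\tr\bigl(f^{(n)*}f^{(n)}\bigr)\le m-c\quad\text{for all }n,
\]
with some $c>0$. The functions $f^{(n)}$ are bounded and their Taylor coefficients converge. So they converge weakly in $L^2(\partial\DD)$ to the boundary values of $f$. Weak lower semicontinuity of the $L^2$ norm on each Borel subset of the arc gives $\tr f^*f\le m-c$ almost everywhere on the arc.

By \eqref{eq:geronimus}, the absolutely continuous part of the spectral measure of $\MC$ at the site $0$ has density
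\[
(1-\bar zf^*)^{-1}(1-f^*f)(1-zf)^{-1}.
\]
The inverses exist almost everywhere, since $\det(1-zf)$ is a nonzero bounded analytic function. The density is nonzero almost everywhere on the arc, so the arc lies in $\sigma_{ac}(\MC)$. Two unitary operators with a finite rank difference have the same absolutely continuous spectrum \cite{BiK}. By Subsection \ref{ss:cmv}, the arc lies in $\sigma_{ac}(\ME_\omega)$. Hence so does the closure of $\Sc\setminus\MD$.

By part (1), the spectrum outside $\Sc\cup\MD$ is almost surely pure point. Since $\MD$ is finite, this gives the reverse inclusion almost surely.
\end{proof}

\subsection{The criterion}
Let $|\zeta|>1$ and $g=A(\alpha_n,\zeta)\cdots A(\alpha_1,\zeta)$. The space $\gr(0)$ is positive, so $g^k\gr(0)\to E_g^u$. By \eqref{eq:graph},
\[
E_g^u=\gr\bigl(z^{-1}f_\beta(z^{-1})\bigr),
\]
where $\beta$ repeats $(\alpha_n,\dots,\alpha_1)$ periodically. Two graphs $\gr(X)$ and $\gr(X')$ are transversal exactly when $\det(X-X')\ne0$. By \eqref{eq:schur}, every $f_\beta$ with $\beta\in S^\NN$ is a limit of Schur functions with periodic parameters in $S$. With Lemma \ref{lem:dominant}, we conclude that for good $\zeta$ with $|\zeta|>1$,
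\begin{equation}\label{eq:pairing}
\begin{gathered}
\theta\wedge\theta'\ne0\ \text{ for some }\theta,\theta'\in U(\zeta)\\
\iff\quad\det(f_\beta-f_{\beta'})(z^{-1})\ne0\ \text{ for some }\beta,\beta'\in S^\NN .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:suff}
If $\mu$ is nondegenerate, every good point $\zeta_0\in\partial\DD$ is insulating.
\end{lemma}

\begin{proof}
For $X\in\End(\Lambda)$ define $X^\sharp$ by $X\theta\wedge\theta'=\theta\wedge X^\sharp\theta'$. Words have determinant one, so $\hat g^\sharp=\hat g^{-1}$. Thus $\sharp$ is an anti-automorphism of $\MA(\zeta)$ and permutes its minimal central idempotents. By continuity, the permutation is constant on the disk $O$ of Lemma \ref{lem:boundary}.

By nondegeneracy and the identity theorem, both sides of \eqref{eq:pairing} hold at some point of $O^+$. There $(e^+)^\sharp e^+\ne0$. Hence $(e^+)^\sharp=e^+$ on $O$. By \eqref{eq:pi}, the range of $\pi_g^\sharp$ is $\CC\eta_g$. So $\eta_g\in U^+(\zeta)$ for $\zeta\in O^+$. Letting $\zeta\to\zeta_0$ along a subsequence, we see that $U^+(\zeta_0)$ contains a Pl\"ucker vector of a nonpositive subspace. The set of all such vectors in $U^+(\zeta_0)$ is invariant under words. By irreducibility, it spans $U^+(\zeta_0)$.

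Let $g$ be the word of Lemma \ref{lem:proximal}, with dominant eigenvector $\xi\in U^+(\zeta_0)$. Its line is the limit of $\CC\xi_g(\zeta)$ as $\zeta\to\zeta_0$ in $O^+$. So $\xi$ is a Pl\"ucker vector of the nonnegative subspace $E=\lim E_g^u(\zeta)$. By the previous paragraph, $\CC\xi$ is also a limit of lines $\hat g^n\CC\theta$, where $\theta$ represents a nonpositive subspace. So $E$ is nonpositive as well. It is therefore isotropic, and $E=E^\perp$.

By \eqref{eq:reflect}, $E$ is then also the limit of $E_g^u(\zeta)$ as $\zeta\to\zeta_0$ in $O^-$. So $\xi\in U^+(\zeta_0)\cap U^-(\zeta_0)$.
\end{proof}

\begin{lemma}\label{lem:nec}
If $\mu$ is degenerate, every good point of $\partial\DD$ near $i$ is conducting.
\end{lemma}

\begin{proof}
Fix $\alpha\in S$ and let $g=A(\alpha,\cdot)$. Then $g(i)=iJH$, and $(JH)^2=1$ by \eqref{eq:H}. If $JHv=\pm v$, then $[v,v]=\pm\langle v,Hv\rangle$. So the two eigenspaces of $g(i)$ are positive and negative, respectively, and have dimension $m$. On a small disk around $i$ they continue to holomorphic $g(\zeta)$-invariant subspaces $V_+(\zeta)$ and $V_-(\zeta)$ of the same signs.

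Off the circle, an invariant subspace is the sum of its intersections with $E^u_g$ and $E^s_g$. Comparing signs, we get $E_g^u=V_+$ for $|\zeta|>1$ and $E_g^u=V_-$ for $|\zeta|<1$. Hence, at a good point $\zeta_0\in\partial\DD$ in the disk, $U^\pm(\zeta_0)$ contains a Pl\"ucker vector of $V_\pm(\zeta_0)$. These two subspaces are transversal.

If $\zeta_0$ were insulating, the wedge pairing would thus be nonzero on $U^+(\zeta_0)$. It would remain nonzero on $U(\zeta)$ for nearby $\zeta\in O^+$. By \eqref{eq:pairing}, $\mu$ would be nondegenerate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
If (1) holds, then $\Sc\subset\MD$ by Lemma \ref{lem:suff} and Proposition \ref{prop:dichotomy}. So (2) follows from Theorem \ref{thm:main}(1). A finite set carries no continuous measure, so (2) implies (3). Clearly (3) implies (4).

If (1) fails, Lemma \ref{lem:nec}, Proposition \ref{prop:dichotomy} and Theorem \ref{thm:main}(2) give an open arc around $i^2=-1$ that lies in $\sigma_{ac}(\ME_\omega)$ for every $\omega\in\Omega$. So (4) fails.

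Finally, $f_\beta(0)=\beta_0$. So two points of $S$ with an invertible difference make $\mu$ nondegenerate.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:proximal}}\label{app}

By a \emph{splitting} we mean a decomposition $V=F\oplus V_0\oplus F'$ in which $F$ and $F'$ are isotropic of dimension $p$, and $V_0=(F+F')^\perp$ has signature $(q,q)$ with $q=m-p$. It induces
\[
\Lambda=\bigoplus_{a+b+c=m}\wedge^aF\otimes\wedge^bV_0\otimes\wedge^cF' .
\]
Let $\Pi_0$ be the projection onto the summand $W$ with $(a,b,c)=(p,q,0)$. Fix a generator $\theta_F$ of $\wedge^pF$, and identify $W=\theta_F\wedge(\wedge^qV_0)$ with $\wedge^qV_0$.

\begin{lemma}\label{lem:limit}
Let $g_n\in U(m,m)$ and $c_n\in\CC$, and suppose $c_n\hat g_n\to\Pi\ne0$. Then $\Pi=c\,\Pi_0\hat h$ for some splitting, some $h\in U(m,m)$ and some $c\ne0$.
\end{lemma}

\begin{proof}
Write $g_n=k_na_nk_n'$ as in \eqref{eq:cartan}. The matrix $a_n$ multiplies the isotropic vectors $e_j\pm e_{m+j}$ by $e^{\pm t_j}$, where $e_1,\dots,e_{2m}$ is the standard basis. Pass to a subsequence along which $k_n\to k$, $k_n'\to k'$, the numbers $t_1,\dots,t_p$ tend to infinity, and $t_{p+1},\dots,t_m$ converge.

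Let $F$ and $F'$ be spanned by the vectors $e_j+e_{m+j}$ and $e_j-e_{m+j}$, respectively, with $j\le p$. Then $e^{-(t_1+\dots+t_p)}\hat a_n\to\Pi_0\hat a$, where $a\in U(m,m)$ is the identity on $F\oplus F'$ and the limit of $a_n$ on $V_0$. So $\Pi$ is a multiple of $\hat k\Pi_0\hat a\hat k'$. Replacing the splitting by its image under $k$ gives the stated form, with $h=kak'$.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $q\ge1$ and $h\in U(m,m)$. If $\Pi_0\hat h|_W$ is invertible, it is a multiple of $\wedge^qu$ for some isometry $u$ of $(V_0,[\cdot,\cdot])$.
\end{lemma}

\begin{proof}
Suppose $0\ne v\in hF\cap(V_0\oplus F')$, and let $v_0$ be its component in $V_0$. Every element of $\hat hW$ is divisible by $v$. So $\Pi_0\hat hW$ lies in $\theta_F\wedge v_0\wedge(\wedge^{q-1}V_0)$, which is a proper subspace of $W$. This is excluded. Hence $V=hF\oplus V_0\oplus F'$.

For $v\in V_0$ there is thus a unique $\tilde v\in v+F$ with $h\tilde v\in V_0\oplus F'$. Let $uv$ be the component of $h\tilde v$ in $V_0$. The spaces $F$ and $F'$ are isotropic and orthogonal to $V_0$, so
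\[
[uv,uw]=[h\tilde v,h\tilde w]=[\tilde v,\tilde w]=[v,w].
\]
For $v_1,\dots,v_q\in V_0$,
\begin{align*}
\Pi_0\hat h(\theta_F\wedge v_1\wedge\dots\wedge v_q)
&=\Pi_0\bigl((\wedge^ph)\theta_F\wedge h\tilde v_1\wedge\dots\wedge h\tilde v_q\bigr)\\
&=c\,\theta_F\wedge uv_1\wedge\dots\wedge uv_q,
\end{align*}
where $c\,\theta_F$ is the component of $(\wedge^ph)\theta_F$ in $\wedge^pF$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proximal}]
Evaluate all words at $\zeta_0$ and put $U=U^+(\zeta_0)$. Let $\MS$ be the closure in $\End(\Lambda)$ of the set of scalar multiples of the maps $\hat g$. It is a semigroup that preserves $U$. By Lemma \ref{lem:boundary}(2), no nonzero element of $\MS$ vanishes on $U$.

Choose a nonzero $\Pi\in\MS$ of minimal rank. By Lemma \ref{lem:limit} we may take $\Pi=\Pi_0\hat h$, so that $\ran\Pi=W$. We claim that
\begin{equation}\label{eq:rankone}
\dim\Pi U=1 .
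\end{equation}
If $q=0$, then $\dim W=1$ and there is nothing to prove. Let $q\ge1$.

\emph{A compact group acting on $W$.} For a word $g$, the map $\Pi\hat g|_W$ has the same rank as $\Pi\hat g\Pi\in\MS$. By minimality, it is zero or invertible. Let $\mathcal G$ be the semigroup of isometries $u$ of $V_0$ such that $\wedge^qu$ is the restriction to $W$ of an element of $\MS$. By Lemma \ref{lem:compress}, every nonzero $\Pi\hat g|_W$ is a multiple of $\wedge^qu$ for some $u\in\mathcal G$.

The semigroup $\mathcal G$ is bounded. Otherwise there are $u_n\in\mathcal G$ with $\|\wedge^qu_n\|\geq\|u_n\|\to\infty$. Since $|\det\wedge^qu_n|=1$, the normalized maps $\wedge^qu_n/\|\wedge^qu_n\|$ have a nonzero singular limit point $R$. Then $R\Pi$ is a nonzero element of $\MS$ of smaller rank, which is impossible.

The closure of $\mathcal G$ is thus a compact subsemigroup of a group, hence a compact group. It preserves some positive definite inner product on $V_0$. Diagonalizing $[\cdot,\cdot]$ with respect to this inner product, we find a $\mathcal G$-invariant negative subspace $V_0^-\subset V_0$ of dimension $q$. Wedge product with a generator of $\wedge^qV_0^-$ defines a functional
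\[
\ell:W\cong\wedge^qV_0\to\wedge^{2q}V_0\cong\CC .
\]
Its kernel is invariant under every $\Pi\hat g|_W$.

\emph{The functional does not vanish on $\Pi U$.} Limits of normalized vectors $\xi_g(\zeta)$, with $\zeta\to\zeta_0$ in $O^+$, show that $U$ contains Pl\"ucker vectors of nonnegative subspaces. The set of all such vectors in $U$ is invariant under words, so it spans $U$. Choose one, $\theta$, with $\Pi\theta\ne0$.

The vector $\Pi\theta$ is a limit of multiples of vectors $\hat g\theta$, so it also represents a nonnegative subspace. Since $\Pi\theta\in W$, this subspace has the form $F\oplus Y$, with $Y\subset V_0$ nonnegative and of dimension $q$. Then $Y\cap V_0^-=0$, and so $\ell(\Pi\theta)\ne0$.

\emph{Conclusion.} By Lemma \ref{lem:boundary}(1), the maps $\hat g|_U$ span $\End(U)$. So the maps $\Pi\hat g|_{\Pi U}$ span $\End(\Pi U)$. They all preserve the hyperplane $\ker\ell\cap\Pi U$ of $\Pi U$, which must therefore be zero. This proves \eqref{eq:rankone}.

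Since the maps $\hat g|_U$ span $\End(U)$, there is a word $g$ with $\tr(\Pi\hat g|_U)\ne0$. The map $\Pi\hat g|_U$ has rank one and nonzero trace, so it is proximal. Proximality is an open condition, and $\Pi\hat g$ is a limit of scalar multiples of maps $\hat w$ with $w$ a word. Hence $\hat w|_U$ is proximal for some word $w$.
\end{proof}

\end{document}
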